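# The number of double sums needed for an asymptotically-optimal bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit bandwidth formulae are built from a few double sums over the sample. Cross validation (CV) searches over a continuum of such sums, and is asymptotically optimal for every bounded density. We determine how many sums this optimality needs, for a scalar bandwidth, mean integrated squared error, and a class of kernels that includes the Gaussian and Student t(ν) with ν > 2. No fixed number is enough. For any fixed formula there is a density, with almost two derivatives, at which it loses a power of the sample size $n$ along a subsequence, once its sums are suitably rounded by an arbitrarily small fraction of their standard errors. Among formulae that must also work when the sums are replaced by their expectations, $N_n$ sums in $r$ stages suffice if and only if $N_n/(\log n)^{1/r}\to\infty$, and with unlimited stages the least number is of order $\log\log n$. Evaluations of the ordinary CV criterion attain these bounds. When the integrated squared bias is asymptotically a power of the bandwidth, three evaluations give an optimal closed form.

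Keywords: Bandwidth Choice; Cross Validation; Plug-in Rules; Student Kernel; Statistical Queries.
JEL Classification: C14, C63.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from a bounded density $f$ on $\mathbb R^d$. Estimate $f$ by $\widehat f(u)=n^{-1}\sum_iK_h(u-x_i)$, where $K_h(u)=h^{-d}K(u/h)$. With $\|\cdot\|$ denoting the $L^2$ norm and $k_{02}=\|K\|^2$, the mean integrated squared error is

$$\mathrm{MISE}(h)=B(h)+\frac{k_{02}}{nh^d}-\frac{\|K_h*f\|^2}{n},\qquad B(h)=\|K_h*f-f\|^2. \tag{1}$$

We judge a bandwidth by its relative loss

$$L_n(h,f)=\mathrm{MISE}(h)\Big/\inf_{g>0}\mathrm{MISE}(g), \tag{2}$$

which should tend to 1.

The least squares cross validation (CV) of Rudemo (1982) and Bowman (1984) owes its standing to Stone (1984), who proved it asymptotically optimal with no smoothness assumption on $f$. Its drawback is that it requires a search. Each evaluation of the criterion is a double sum over the data, and the criterion can have several local minima; see Hall and Marron (1991).

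Plug-in rules avoid the search. The normal reference rule of Silverman (1986) needs only the sample variance. The direct rule of Sheather and Jones (1991) adds a short chain of double sums, each supplying a pilot bandwidth for the next. Abadir and Lubrano (2023) seek the advantages of both approaches. They use a Student kernel to reduce the first-order condition of CV to three terms, insert a plug-in into the double sums, and solve explicitly. Their work raises a general question: can any explicit formula have the optimality that justifies CV?

Earlier evidence concerns particular rules. Van Es (1992) studied CV for nonsmooth densities, and van Es and Hoogstrate (1997) studied how far plug-in rules adapt to them. Loader (1999) showed how strongly plug-in rules depend on their pilots, and Chacón and Tenreiro (2013) let the data choose the number of pilot stages. Outside density estimation, Ndiaye et al. (2019) bounded the size of the grid needed to follow a regularization path, and Carmon and Hinder (2022) tuned a step size by bisection at a doubly logarithmic cost. We know of no lower bound that applies to all bandwidth formulae.

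We answer the question for formulae that see the data through single and double sums. The summands are arbitrary, and so is the way in which the sums are combined. A mild stability requirement is unavoidable, as Section 2 explains. Under it, no fixed number of sums is optimal for all bounded densities, and the loss can be a power of $n$ (Theorem 1). For formulae that also work on the expectations of their sums, we find the exact condition on the number of sums for each fixed number of stages, and the exact order $\log\log n$ when the stages are unlimited (Theorem 2). In contrast, three sums suffice for all densities with two square-integrable derivatives, and for standard examples with jumps or kinks (Proposition 2). The proofs are in the technical appendix.

## 2 Method for counting the cost of a formula

Throughout, $K$ is the density of $\sigma Z$. Here $Z$ is standard normal in $\mathbb R^d$, and $\sigma>0$ is independent of $Z$ with $\mathrm E\sigma^2<\infty$ and $\mathrm E\sigma^{-d}<\infty$. This covers the Gaussian kernel and every Student t(ν) with ν > 2. The letters $c,C$ denote positive constants that may change from line to line.

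Put $q(u)=1-\mathrm E\exp(-\sigma^2u^2/2)$ and $H(u)=q(e^u)^2$. If $\varphi$ is the characteristic function of $f$, then

$$B(h)=(2\pi)^{-d}\int q(h|t|)^2|\varphi(t)|^2\,\mathrm dt. \tag{3}$$

The function $q$ increases from 0 to 1, is concave in $u^2$, and satisfies $q(u)\sim\mathrm E(\sigma^2)u^2/2$ as $u\to0$. Differentiating under the expectation gives $|uq'|+|u^2q''|\le C\min(1,u^2)$. Hence

$$H(u)\ge c\min(1,e^{4u}),\qquad H(u)+|H'(u)|+|H''(u)|\le C\min(1,e^{4u}). \tag{4}$$

It follows that $B(h)$ increases, $B(h)/h^4$ decreases, and $c\min(1,h^4)\le B(h)\le\|f\|^2$. Therefore $M(h)=B(h)+k_{02}/(nh^d)$ satisfies

$$M(h)\ge cn^{-4/(d+4)},\qquad M(he^u)\le e^{(d+4)|u|}M(h). \tag{5}$$

In particular, $\mathrm{MISE}(h)/M(h)\to1$ uniformly in $h$, so we may use $M$ in (2).

For a measurable function $\psi$ of at most polynomial growth, define the *sum*

$$T(\psi)=\frac1{n(n-1)}\sum_{i\ne j}\psi(x_i,x_j). \tag{6}$$

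Sample means are the case in which $\psi$ depends on one argument. Let $S(h)$ be the sum with $\psi(x,y)=(K_h*K_h-2K_h)(x-y)$. We use CV in its usual unbiased form,

$$\mathrm{CV}(h)=\frac{k_{02}}{nh^d}+S(h),\qquad \mathrm E\,S(h)=B(h)-\|f\|^2. \tag{7}$$

**Definition 1** *A formula with $N$ sums in $r$ stages works as follows. At each stage it names some functions $\psi$ and receives their sums $T(\psi)$. These functions may depend in any deterministic way on $n$ and on the values received at earlier stages. After at most $r$ stages, and at most $N$ sums in all, it returns a bandwidth $\widehat h$, which is any function of $n$ and of the values received.*

The direct plug-in rules based on the sample variance are of this kind. So are the univariate unbiased and smoothed CV formulae of Abadir and Lubrano (2023) with fixed ν, and any fixed number of Newton steps on the CV criterion.

Without some stability requirement, counting sums would be meaningless. Partition $\mathbb R^d$ into tiny cells $A_1,A_2,\dots$, and take $\psi(x,y)=\sum_k(n+1)^{-k}1_{x\in A_k}$. The digits of $nT(\psi)$ in base $n+1$ are then the cell counts, so that one sum stores the whole sample. Either of the next two notions rules out such devices.

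**Definition 2** *Let $\mathrm{se}_f(\psi)$ be the standard deviation of $T(\psi)$ for a fixed $\psi$. An $\varepsilon$-rounding supplies the requested sums $T(\psi_i)$ with errors $\epsilon_i$ that satisfy, almost surely,*

$$\Big|\sum_ib_i\epsilon_i\Big|\le\varepsilon\,\mathrm{se}_f\Big(\sum_ib_i\psi_i\Big)\qquad\text{for all real }b_1,\dots,b_N.$$

Every linear combination of the sums thus moves by at most a fraction $\varepsilon$ of its own standard error. A formula is not penalized for subtracting nearly equal sums.

**Definition 3** *Let $h_n(f)$ be the output of a formula when each sum is replaced by its expectation under $f$. The formula is optimal at $f$ if*

*(i) $L_n(\widehat h,f)\xrightarrow{p}1$, and*

*(ii) $L_n(h_n(f_n),f)\to1$ for all densities $f_n$ such that $|f_n-f|\le\tau_nf$.*

*Here $\tau_n>0$ is a sequence attached to the formula, which may tend to zero as fast as desired.*

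Requirement (ii) says that removing the sampling noise from the sums does no harm. It is a very lenient version of the statistical query model of Kearns (1998), which Feldman and Ghazi (2017) study for functions of several observations.

Our positive results use only the following probabilistic fact.

**Lemma 1** *For $0<g<h$, with $C$ depending only on $K$ and $\sup f$,*

$$\operatorname{var}[S(h)-S(g)]\le C\left(\frac{B(h)-B(g)}{n}+\frac1{n^2g^d}\right).$$

## 3 Illustration with two fixed formulae

### 3.1 The simplified Student formula

For $d=1$, let $y_n(j;h)=\sum_{i<k}(h^2+(x_i-x_k)^2/\nu)^{-j-(\nu+1)/2}$. Given a plug-in $h_{\mathrm p}$, equation (15) of Abadir and Lubrano (2023) is

$$\widehat h^2=\frac{\nu\,[2^{\nu/2}y_n(0;h_{\mathrm p}\sqrt2)-2y_n(0;h_{\mathrm p})]}{2(\nu+1)\,[2^{\nu/2}y_n(1;h_{\mathrm p}\sqrt2)-y_n(1;h_{\mathrm p})]}. \tag{8}$$

**Proposition 1** *If $f$ is bounded and $h_{\mathrm p}$ is deterministic, with $h_{\mathrm p}\to0$ and $nh_{\mathrm p}\to\infty$, then (8) satisfies $\widehat h/h_{\mathrm p}\xrightarrow{p}1$.*

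The formula therefore keeps both the rate and the constant of its plug-in. It is asymptotically optimal only where the plug-in already is.

### 3.2 A three-term solution for power-law bias

A fixed formula can do more than this. Take $g=n^{-1/(2d+8)}$, and let $D_1=S(g)-S(g^2)$ and $D_2=S(g^2)-S(g^3)$. In the manner of Aitken's (1926) extrapolation, put

$$\widehat\beta=\frac{\log(D_2/D_1)}{\log g},\qquad\widehat h=\left(\frac{d\,k_{02}D_2}{n\widehat\beta D_1^2}\right)^{1/(\widehat\beta+d)}. \tag{9}$$

Here and below, a formula returns 1 if any of its steps is undefined.

**Proposition 2** *Formula (9) has three sums in one stage. It is optimal at every bounded $f$ for which $B(h)\sim c_fh^\beta$ as $h\to0$, whatever the unknown $c_f>0$ and $\beta>0$. Property (i) persists under every 1-rounding.*

By (3), the condition holds with $\beta=4$ whenever $f$ has square-integrable second derivatives. On the line, it holds with $\beta=1$ for the uniform and exponential densities, and with $\beta=3$ for the Laplace density.

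## 4 General solution for bounded densities

### 4.1 No fixed formula

For $1<\alpha<2$, call a density *$\alpha$-smooth* if it is bounded, has moments of all orders, and has a bounded gradient that is Hölder continuous of order $\alpha-1$.

**Theorem 1** *Fix $N$, $\alpha\in(1,2)$ and $\varepsilon\in(0,1)$. There is a $c>0$ with the following property. For every formula with $N$ sums, there are an $\alpha$-smooth density $f$ and an $\varepsilon$-rounding under which*

$$\Pr\big(L_n(\widehat h,f)\ge n^c\big)\ge1-\varepsilon$$

*for infinitely many $n$.*

The density does not change with $n$. Together with Proposition 2, this locates a sharp boundary at two derivatives. Three sums are enough there, while just below it every fixed formula can miss even the best rate of convergence.

### 4.2 The number of sums and stages

**Theorem 2** *Call a formula universal if it is optimal, in the sense of Definition 3, at every bounded density.*

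*(a) For each fixed $r\ge1$, a universal formula with $N_n$ sums in $r$ stages exists if and only if*

$$N_n/(\log n)^{1/r}\to\infty.$$

*(b) With no limit on the stages, a universal formula with $N_n$ sums exists if*

$$N_n-\frac{\log\log n}{\log(2+d/2)}\to\infty,$$

*and none exists if*

$$\liminf_{n\to\infty}\frac{N_n}{\log\log n}<\frac1{\log(3+d/2)}.$$

*The universal formulae can be taken to use only evaluations of (7), and to retain property (i) under every 1-rounding. In the cases of nonexistence, for each $\alpha\in(1,2)$, every formula violates (ii) at some $\alpha$-smooth density.*

For $d=1$, part (b) places the least number of sums between $0.79\log\log n$ and $1.10\log\log n$ asymptotically. Arbitrary double sums thus save at most a constant factor over evaluations of CV itself.

The case $r=1$ measures how far the bandwidth can be separated from the data. Suppose that a criterion has the form $\sum_{k\le N_n}c_{nk}(h)T(\psi_{nk})$, with nonrandom $c_{nk}$ and $\psi_{nk}$. Its minimizer is a one-stage formula. It can therefore be universal only if $N_n/\log n\to\infty$, whichever functions are used in the expansion.

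### 4.3 A universal formula

Write $\ell=\log n$, $s=\log(1/h)$ and $v(s)=e^{ds}/n$. Square brackets indicate this logarithmic scale, as in $S[s]=S(e^{-s})$. Define the ladder

$$s_p=(3/4)^{p-1}\ell/d,\qquad p=0,\dots,\bar p,$$

where $\bar p$ is the first index with $s_{\bar p}\le\ell/(d+5)$. Thus $2\le\bar p\le8$. The *grid* consists of the ladder and the multiples of $1/\ell$ in $[0,s_0]$. Let $R_n\to\infty$ with $R_n\le\log\ell$.

*Step 1.* Evaluate $S$ on the ladder. Let $i$ be the smallest $p\le\bar p-2$ such that $S[s_{p+2}]-S[s_p]\ge v(s_{p+2})$. Start with the bracket $[0,7s_i/8]$, and define

$$\widehat\Delta(s)=S[s]-S[s_i]+v(s_{i+2}). \tag{10}$$

*Step 2.* At the grid point $s$ nearest to the middle of the bracket, compute $Y=\log(\widehat\Delta(s)/v(s))$. Keep the points of the bracket that lie within distance 1 of the interval with ends $s+Y/(d+4)$ and $s+Y/d$. Do this $\lceil\log\ell/\log(2+d/2)\rceil$ times.

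*Step 3.* Minimize CV over grid points, spaced about $1/R_n$ apart, that cover the part of $[0,s_i]$ within distance $R_n$ of the bracket.

Step 1 removes the unknown $\|f\|^2$ from (7), by comparisons in the spirit of Lepski (1990). Step 2 solves a monotone equation that balances bias against variance, so local minima of CV cannot mislead it.

### 4.4 Source and scope of the lower bounds

The lower bounds perturb a smooth density at many frequency levels. On suitably chosen perturbations, the expectation of each sum is an affine function of the energies at these levels. A rank argument shows that $m$ such functions cannot monitor $m+1$ separated blocks of levels. The contents of one block can always be hidden by other perturbations that barely affect the MISE. Each stage therefore shortens the range of possible log-bandwidths by a factor of at most a constant times $m$, starting from a range of order $\log n$. Adversary arguments of this type are standard in information-based complexity; see Traub et al. (1988).

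Three limits should be kept in mind. We have not found the exact constant in Theorem 2(b). The necessity statements of Theorem 2 rest on requirement (ii), whereas Theorem 1 concerns rounded sample values. Finally, Definition 1 does not cover rules that use order statistics or nested sums.

# Technical appendix

## A Proofs for Sections 2 and 3

Symmetrizing $\psi$ does not change $T(\psi)$, so we take it to be symmetric. With $(\psi f)(x)=\int\psi(x,y)f(y)\,\mathrm dy$, the variance formula of Hoeffding (1948) is

$$\mathrm{se}_f(\psi)^2=\frac{4(n-2)}{n(n-1)}\operatorname{var}_f(\psi f)+\frac2{n(n-1)}\operatorname{var}_{f\otimes f}(\psi). \tag{11}$$

For our own formulae we take $\tau_n=1/n$. By (3) and (7), replacing $f$ by $f_n$ in Definition 3 then changes $\mathrm E\,S(h)$ by $O(1/n)$, uniformly in $h$.

**Proof of Lemma 1.** The difference is a sum with $\psi(x,y)=J(x-y)$, where $J$ has Fourier transform $q(h|t|)^2-q(g|t|)^2$. This transform lies in $[0,1]$, so it dominates its own square. Hence

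$$\operatorname{var}_f(J*f)\le\sup f\cdot\|J*f\|^2\le\sup f\cdot(B(h)-B(g)).$$

Also $\operatorname{var}_{f\otimes f}(\psi)\le\sup f\cdot\|J\|^2\le36k_{02}g^{-d}\sup f$. Now apply (11). ∎

**Proof of Proposition 1.** Let $J_j(u)=(1+u^2/\nu)^{-j-(\nu+1)/2}$ and $A_j=\int J_j$. The beta integral gives $A_1/A_0=\nu/(\nu+1)$.

The density of $x_1-x_2$ is bounded and continuous, and equals $\|f\|^2$ at zero. As $h\to0$, the sum with $\psi=h^{-1}J_j((x-y)/h)$ therefore has a mean tending to $A_j\|f\|^2$. Its variance is $O(n^{-1}+n^{-2}h^{-1})$ by (11). So, for $h=h_{\mathrm p}$ and $h=h_{\mathrm p}\sqrt2$,

$$y_n(j;h)=\tfrac12n^2\|f\|^2A_jh^{-\nu-2j}(1+o_p(1)).$$

Substituting in (8),

$$\frac{\widehat h^2}{h_{\mathrm p}^2}\xrightarrow{p}\frac{\nu(1-2)A_0}{2(\nu+1)(\frac12-1)A_1}=1.\qquad∎$$

**Proof of Proposition 2.** We have $\mathrm ED_j\sim c_fg^{j\beta}$ for $j=1,2$. Since $B(h)\ge ch^4$ for small $h$, we have $\beta\le4$, and so $n\mathrm ED_j\ge cng^8=cg^{-2d}$. Lemma 1 gives

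$$\frac{\operatorname{var}D_j}{(\mathrm ED_j)^2}\le C(g^{2d}+g^{4d-3d})\to0.$$

Thus $D_j=c_fg^{j\beta}(1+o_p(1))$. The same holds after a 1-rounding, and for the expectations under $f_n$.

It follows that $(\widehat\beta-\beta)\log n\to0$ and $D_1^2/D_2\to c_f$, in probability in the sample case. Hence $\widehat h$ is asymptotic to the minimizer $(dk_{02}/(n\beta c_f))^{1/(\beta+d)}$ of $c_fh^\beta+k_{02}/(nh^d)$. The minimum of this function is asymptotic to $\inf M$, because all near-minimizers of $M$ tend to zero. The result follows from (5). ∎

## B Sufficiency in Theorem 2

### B.1 A uniform error bound

The grid has $O(\ell^2)$ points. Apply Chebyshev's inequality, at $\ell^3$ standard deviations, to each of the $O(\ell^4)$ pairs. By Lemma 1, with probability tending to 1, all grid points $s<s'$ satisfy

$$\big|S[s]-S[s']-(B[s]-B[s'])\big|\le\frac{B[s]-B[s']}{\ell}+\frac{\ell^8e^{ds'/2}}{n}. \tag{12}$$

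The same bound holds for the values supplied under a 1-rounding, and for the expectations under $f_n$. From here on the argument is deterministic, and $n$ is large.

### B.2 Step 1

As $s_{p+2}=9s_p/16$, the last term of (12) with $s'=s_p$ is $o(v(s_{p+2}))$. Restricting (3) to a small ball around zero gives

$$B[s_{\bar p}]-B[s_{\bar p-2}]\ge ce^{-4s_{\bar p}}\ge cn^{1/(d+5)}v(s_{\bar p}).$$

So the index $i$ exists, and (12) yields

$$B[s_{i+2}]-B[s_i]\ge\tfrac12v(s_{i+2}),\qquad B[s_{p+2}]-B[s_p]\le2v(s_{p+2})\quad(p<i). \tag{13}$$

For $s\le s_i$, put $\Delta(s)=B[s]-B[s_i]+v(s_{i+2})$. By (12), $\widehat\Delta/\Delta\to1$ uniformly over the grid points in $[0,s_i]$.

We also have $v(s_{i+2})\le CM[s]$ for every $s$. This comes from the variance term if $s\ge s_{i+2}$, and from (13) otherwise. Therefore

$$\Delta(s)\le CM[s],\qquad\mathrm{CV}[s]=S[s_i]-B[s_i]+(1+o(1))M[s], \tag{14}$$

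the first for all $s\le s_i$, and the second uniformly over the grid points in $[0,s_i]$.

The function $\Delta$ is continuous and decreasing, with $\Delta(s_{i+2})\ge v(s_{i+2})$. Moreover $\Delta(s_{i+1})\le Cv(s_{i+1})$. For $i\ge1$ this follows from (13) with $p=i-1$, and for $i=0$ from $v(s_1)=1$. Hence the equation $\Delta(s)=v(s)$ has a unique root $s^*$, and $s_{i+2}\le s^*\le s_{i+1}+C$. The initial bracket contains $s^*$.

### B.3 The optimum is nearly attained close to $s^*$

We claim that

$$\inf_{|s-s^*|\le R_n}M[s]\le(1+o(1))\inf_sM[s]. \tag{15}$$

First let $s_-=s^*-R_n$. By (14),

$$v(s_-)=e^{-dR_n}\Delta(s^*)\le e^{-dR_n}\Delta(s_-)=o(M[s_-]).$$

So every $s\le s_-$ has $M[s]\ge B[s_-]=(1-o(1))M[s_-]$.

Next let $s\ge s^*+R_n$. The positive part of $B[s_i]-B[s]$ is $o(v(s))$ uniformly, as three cases show.

- If $s\le s_i$, it is zero.
- If $s_{p+1}<s\le s_p$ with $p<i$, then by (13) it is at most $\sum_{k=p}^{i-1}(B[s_{k+1}]-B[s_k])\le2\bar p\,v(s_{p+2})=o(v(s_{p+1}))$.
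- If $s>s_0$, it is at most $\|f\|^2$, while $v(s)\ge n^{1/3}$.

Thus $M[s]-B[s_i]\ge(k_{02}-o(1))v(s)$. On the other hand, $M[s^*]-B[s_i]\le(1+k_{02})v(s^*)=o(v(s))$. So $M[s]\ge M[s^*]$, which proves (15).

By (5), (14) and (15), Step 3 has loss $1+o(1)$ whenever its bracket contains $s^*$.

### B.4 Step 2 and the count

Let $h>h'\ge eg$, and abbreviate $q(h|t|)$ to $q_h$. Concavity in $h^2$ gives

$$q_h-q_g\le2(h/h')^2(q_{h'}-q_g),\qquad q_h+q_g\le(h/h')^2(q_{h'}+q_g).$$

Multiplying these and using (3) with $g=e^{-s_i}$,

$$\Delta(s')\le\Delta(s)\le2e^{4(s'-s)}\Delta(s')\qquad(s<s'\le s_i-1).$$

Consequently the value $Y$ computed at $s$ is within $\log2+o(1)<1$ of a number lying between $d(s^*-s)$ and $(d+4)(s^*-s)$. Step 2 therefore never discards $s^*$.

If the bracket has length $\lambda$, the next one has length at most

$$\min\Big(\frac{|Y|}d,\frac\lambda2\Big)-\frac{|Y|}{d+4}+2\le\frac{\lambda}{2+d/2}+2.$$

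The final bracket thus has length at most 5. The total number of sums is $\log\ell/\log(2+d/2)+O(R_n^2)$. Letting $R_n$ grow slowly proves sufficiency in (b).

For (a) with $r=1$, evaluate $S$ at once on the ladder and on grid points spaced about $1/R_n$ apart throughout $[0,s_0]$. Then carry out Steps 1 and 3. This takes $O(R_n\ell)$ sums.

For (a) with $r\ge2$, let $m=\lceil\ell^{1/r}\rceil$. The first stage evaluates the ladder and $m$ equally spaced points of $[0,s_0]$, and uses those that fall in the initial bracket. Each of stages $2,\dots,r-1$ evaluates $m$ equally spaced points of the current bracket. All these points are rounded to the grid.

As shown above, $Y\ge0$ implies $s^*\ge s-1$, and $Y<0$ implies $s^*\le s+1$. Each of these stages therefore reduces a length $\lambda$ to at most $\lambda/(m+1)+3$. After $r-1$ stages the length is $O(\ell^{1/r})$, and Step 3 forms the last stage. The total is $O(R_n\ell^{1/r})$ sums. Letting $R_n$ grow slowly completes the proof. ∎

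## C Three lemmas for the lower bounds

The first lemma makes quadratic functionals depend on energies alone. It extends the classical fact that an ellipsoid has a spherical section of half its dimension.

**Lemma 2** *Let $E_1,\dots,E_P$ be Euclidean spaces of dimension $D$. Call a polynomial $\mathcal P$ diagonal on subspaces $E'_l\subset E_l$ if there are numbers $w_l$ such that $\mathcal P(\theta)=\mathcal P(0)+\sum_lw_l|\theta_l|^2$ whenever $\theta_l\in E_l'$ for all $l$.*

*(a) Any polynomial of degree at most 2 on $\bigoplus_lE_l$ is diagonal on some subspaces of dimension $D'=\lfloor D/(P+2)\rfloor$.*

*(b) If $D>mP$, any $m$ such polynomials are simultaneously diagonal on some lines.*

**Proof.** (a) Assume $D'\ge1$, and choose the subspaces in turn. In $E_l$, consider the vectors that annihilate the linear part of $\mathcal P$ and are orthogonal, for its bilinear part, to the subspaces already chosen. They form a space of dimension at least $D-1-(P-1)D'\ge2D'$.

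Diagonalize the quadratic part on a $2D'$-dimensional subspace of it, with eigenvalues $\mu_1\ge\dots\ge\mu_{2D'}$, and set $w_l=\mu_{D'}$. For each $k\le D'$, the plane spanned by the $k$th and $(k+D')$th eigenvectors contains a unit vector at which the quadratic part equals $w_l$. These $D'$ vectors span a suitable $E_l'$.

(b) Choose one unit vector in each $E_l$ in turn, imposing the same annihilation and orthogonality conditions for all $m$ polynomials. There are at most $mP$ linear conditions each time. ∎

Now fix an integer $\kappa\ge1$, and call the multiples of $1/\kappa$ *levels*. For a vector $y$ indexed by levels, define

$$\rho_s(l)=\frac{\min(1,e^{4(l-s)})}{v(s)},\qquad\|y\|_s=\sum_l|y_l|\rho_s(l),\qquad M_y(s)=k_{02}v(s)+\sum_ly_lH(l-s).$$

Here $y_l$ will be the energy at frequencies near $e^l$. By (4), for $y\ge0$, the norm $\|y\|_s$ is comparable to the ratio of the second term of $M_y(s)$ to the first. Note that $\|y\|_{s+u}\le e^{-du}\|y\|_s$ for $u\ge0$.

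For $I=[a,b]$, let $\mathcal C(I)$ be the set of $y\ge0$ that are supported on the levels in $I$ and have $\|y\|_b\le1$. Write $\mathbf e_l$ for the coordinate vectors.

**Lemma 3** *Fix $\gamma>2+d/2$, and let $\lambda$ exceed a constant that depends only on $\gamma,\kappa,d$. Let $I=[a,b]$ have length $(1+\gamma m)\lambda$, and let $W$ be a matrix with $m\ge1$ rows whose columns are indexed by the levels in $I$. Then there are an interval $I'=[a',b']\subset I$ of length $\lambda$ and an affine map $Z$ such that, for all $y\in\mathcal C(I')$,*

$$Z(y)\ge0,\qquad\|Z(y)\|_{a'}\le1/\lambda,\qquad y+Z(y)\in\mathcal C(I),$$

*and $W(y+Z(y))$ does not depend on $y$.*

**Proof.** Put $g=\gamma\lambda-1$. For $i=0,\dots,m$, define the block $[a_i,b_i]$ by $a_i=a+ig$ and $b_i=a_i+\lambda$, so that $b_i\le b-1$. A block contains at most $\kappa\lambda+1$ levels. Let $\delta=1/(2\lambda(\kappa\lambda+1))$.

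Call a level $l$ of block $i$ *masked* if some vector $z^l$, supported on the levels in $I$, satisfies

$$Wz^l=W\mathbf e_l,\qquad\|z^l\|_{a_i}\le\delta\rho_{b_i}(l).$$

Suppose that every block $i$ has an unmasked level $l_i=a_i+u_i$. Separate $W\mathbf e_{l_i}$ from the compact symmetric convex set $\{Wz:\|z\|_{a_i}\le\delta\rho_{b_i}(l_i)\}$. This gives a vector $w_i$ in the row space of $W$ with $w_i(l_i)=1$ and

$$|w_i(l)|\le\frac{\rho_{a_i}(l)}{\delta\rho_{b_i}(l_i)}=\delta^{-1}e^{(d+4)\lambda-4u_i}\min(1,e^{4(l-a_i)})$$

for all levels $l$ in $I$. At $l=l_j$, the minimum is at most $e^{4u_j+2(j-i)g-2|j-i|g}$. With $t_i=e^{4u_i+2ig}$, we obtain

$$|w_i(l_j)|\,t_i/t_j\le\delta^{-1}e^{(d+4)\lambda-2|j-i|g}.$$

Since $2\gamma>d+4$, the right side summed over $j\ne i$ is below 1 for large $\lambda$, uniformly in $m$. The matrix $(w_i(l_j)t_i/t_j)$ has unit diagonal and is strictly diagonally dominant, so its rank is $m+1$. This is impossible, because the $w_i$ lie in a space of dimension at most $m$.

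Hence all the levels of some block $I'=[a',b']$ are masked. Define

$$Z(y)=\sum_{l\in I'}\left(\frac{|z^l|}{\rho_{b'}(l)}-y_lz^l\right),$$

with absolute values taken coordinatewise. For $y\in\mathcal C(I')$ we have $0\le y_l\le1/\rho_{b'}(l)$. Thus $Z(y)\ge0$ and $\|Z(y)\|_{a'}\le2\delta(\kappa\lambda+1)=1/\lambda$. Also $\|y+Z(y)\|_b\le e^{-d}(1+1/\lambda)\le1$. Finally, the terms in $y$ cancel from $W(y+Z(y))$. ∎

The last lemma shows that a bounded number of sums per unit of $s$ cannot bring the loss down to 1. Its proof uses a trace argument of the kind introduced by Landau (1967).

**Lemma 4** *For every $A>0$ there are $\kappa$ and $\varepsilon_0>0$ such that the following holds for all large $\lambda$. Let $I=[a,b]$ have length $\lambda$, and let $W$ have at most $A\lambda$ rows, with columns indexed by the levels in $I$. Then there are $y^+,y^-\in\mathcal C(I)$ with $Wy^+=Wy^-$ and*

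$$\max_\pm\frac{M_{y^\pm}(s')}{\inf_{s\ge a}M_{y^\pm}(s)}\ge1+\varepsilon_0\qquad\text{for every real }s'.$$

**Proof.** *A slope that $W$ cannot see.* Put $G(u)=e^{-2u}H'(u)$ and $G_s=G(\cdot-s)$. By (4), $|G|+|G'|\le Ce^{-2|u|}$. The Fourier transform $\mathcal FG$ is therefore analytic. It is not identically zero, so it is nonzero almost everywhere. Choose $\delta>0$ such that $|\mathcal FG|^2\ge10\pi\delta^2$ on some set of measure $2\pi A+1$. This $\delta$ does not depend on $\kappa$.

To each $w$ in the row space of $W$, associate the step function that equals $e^{-2l}w(l)$ on $[l,l+1/\kappa)$ for each level $l\in I$, and zero elsewhere. These functions form a space $V\subset L^2(\mathbb R)$ of dimension at most $A\lambda$, supported in an interval of length $\lambda+1$. Let $\Pi$ be the projection on $V$, let $(\chi_k)$ be an orthonormal basis of $V$, and put

$$\Theta=(\lambda+1)^{-1}\sum_k|\mathcal F\chi_k|^2.$$

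Bessel's inequality gives $\Theta\le1$, and Plancherel's identity gives $\int\Theta\le2\pi A$. The integral of $1-\Theta$ over the set chosen above is then at least 1. Hence

$$\int\|\Pi G_s\|^2\,\mathrm ds=\frac{\lambda+1}{2\pi}\int|\mathcal FG|^2\Theta\le(\lambda+1)(\|G\|^2-5\delta^2).$$

For large $\lambda$, there is thus an $s\in[a+\sqrt\lambda,b-\sqrt\lambda]$ for which $G_s$ is at distance at least $2\delta$ from $V$. Fix this $s$.

Let $\bar G$ be the step function with values $G(l-s)$ on the same cells. Then $\|\bar G-G_s\|\le C/\kappa+Ce^{-2\sqrt\lambda}$, which is at most $\delta$ for suitable $\kappa$ and large $\lambda$. So $\|\bar G-\Pi\bar G\|\ge\delta$. Let $\zeta_l$ be the values of $(\bar G-\Pi\bar G)/\|\bar G-\Pi\bar G\|$, and put $z_l=v(s)e^{-2(l-s)}\zeta_l/\kappa$. Then

$$Wz=0,\qquad\|z\|_s=\frac1\kappa\sum_l|\zeta_l|e^{-2|l-s|}\le C,\qquad\frac1{v(s)}\sum_lz_lH'(l-s)\ge\delta. \tag{16}$$

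*Two curves with different minimizers.* Let $l_0$ be the lowest level in $I$. Choose $y_0$ so that $y_0H(l_0-s)=dk_{02}v(s)/4$. For a small constant $\mu>0$, put

$$y^\pm=y_0\mathbf e_{l_0}+\mu z^\pm,$$

where $z^\pm$ are the positive and negative parts of $z$. Then $Wy^+=Wy^-$. Also $\|y^\pm\|_b\le Ce^{-d\sqrt\lambda}\le1$, so $y^\pm\in\mathcal C(I)$.

As $\lambda\to\infty$, we have $l_0-s\to-\infty$. Uniformly in $|t|\le1$, it follows that $M_{y^\pm}(s+t)/v(s)=F_\pm(t)+o(1)$, where $F_\pm=F+\mu\Gamma_\pm$ and

$$F(t)=k_{02}\Big(e^{dt}+\frac d4e^{-4t}\Big),\qquad\Gamma_\pm(t)=\frac1{v(s)}\sum_lz_l^\pm H(l-s-t).$$

By (4) and (16), $\Gamma_\pm$ and their first two derivatives are bounded on $[-1,1]$, and $|\Gamma_+'(0)-\Gamma_-'(0)|\ge\delta$. Since $F'(0)=0$ and $F''>0$, for small $\mu$ we have $c\le F''_\pm\le C$ on $[-1,1]$, and the minimizers of $F_\pm$ are $O(\mu)$.

Suppose that some $t\in[-1,1]$ brings both $F_+$ and $F_-$ within $\varepsilon_1$ of their minima. Then $|F_\pm'(t)|\le C\sqrt{\varepsilon_1}$ and $|t|\le C(\mu+\sqrt{\varepsilon_1})$, so that

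$$\mu\big(\delta-C\mu-C\sqrt{\varepsilon_1}\big)\le|F_+'(t)-F_-'(t)|\le C\sqrt{\varepsilon_1}.$$

This is false if $\mu$, and then $\varepsilon_1$, are chosen small enough.

For $|t|>1$, the monotonicity of $v$ and $H$ gives

$$M_{y^\pm}(s+t)/v(s)\ge k_{02}\min(e^d,de^4/4)-o(1)\ge F(0)+c,$$

whereas $\min F_\pm\le F(0)+C\mu$. For small $\mu$, such a $t$ is also suboptimal by a fixed factor. The lemma follows. ∎

## D Proofs of the lower bounds

### D.1 An unfavourable density

Let $f_0$ be a Schwartz density whose characteristic function vanishes outside the unit ball. One can take the normalized squared modulus of the Fourier transform of a smooth function with small support.

For a series $p(u)=\sum_{\omega\in\{3,6,\dots\}}c_\omega\cos(\omega u_1)$, put $|p|_\alpha=\sum|c_\omega|\omega^\alpha$. Let $\mathcal D$ be the set of functions $f_0(1+p)$ with $|p|_\alpha\le1/2$. They are $\alpha$-smooth densities lying between $f_0/2$ and $3f_0/2$. Their characteristic functions agree on the unit ball, so (5) and $\mathrm{MISE}/M\to1$ hold uniformly over $\mathcal D$.

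A *procedure* is a formula that is supplied with the expectations of its sums, and that may return a list of bandwidths.

**Lemma 5** *Fix $\alpha\in(1,2)$ and $\gamma>2+d/2$, and put $\eta=(2-\alpha)/(2d+8)$. For each $n$ in an infinite set, let a procedure have $r$ stages of at most $m$ sums each, and return at most $Q$ bandwidths. Consider two cases.*

*(a) $rm=O(\sqrt\ell)$ and $\lambda=\eta\ell/[(d+4)(1+\gamma m)^r]\to\infty$.*

*(b) $r$ is fixed, $Q=1$, and $m=\lceil C\ell^{1/r}\rceil$ for a constant $C$.*

*For any positive sequence $\tau_n$, there are $c_0>0$, $f\in\mathcal D$, a subsequence of sample sizes, and $f_n\in\mathcal D$ with $|f_n-f|\le\tau_nf$, such that every bandwidth $h$ returned under $f_n$ satisfies*

$$L_n(h,f)\ge c_0e^{\lambda/(4Q+4)}\ \text{ in case (a)},\qquad L_n(h,f)\ge1+c_0\ \text{ in case (b)}.$$

**Proof.** We first treat one large $n$. We start from a fixed $f_*=f_0(1+p_*)$, where $p_*$ is a finite series with $|p_*|_\alpha<1/2$.

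*The perturbations.* Let

$$I_0=[a_0,b_0]=\left[\frac{(1+\eta)\ell}{d+4},\frac{(1+2\eta)\ell}{d+4}\right],\qquad\lambda_j=\frac{b_0-a_0}{(1+\gamma m)^j}.$$

In case (a), take $\kappa=1$. In case (b), we have $m\le A\lambda_{r-1}$ for a constant $A$, and we take $\kappa$ from Lemma 4. The interval $I_0$ contains $P=O(\ell)$ levels.

Put $D=\lceil\exp(\ell^{2/3})\rceil$. For each level $l\in I_0$, let $\Omega_l$ consist of the first $D$ multiples of 3 above $e^l$. For large $n$, these sets are disjoint and lie above the frequencies of $p_*$. For $\theta_l\in\mathbb R^{\Omega_l}$, define

$$f_\theta=f_*+f_0p_\theta,\qquad p_\theta(u)=\frac{\sqrt2}{\|f_0\|}\sum_l\sum_{\omega\in\Omega_l}\theta_{l\omega}\cos(\omega u_1).$$

Call $(|\theta_l|^2)_l$ the *energy* of $\theta$. If it belongs to $\mathcal C(I_0)$, then $|\theta_l|^2\le1/\rho_{b_0}(l)=n^{2\eta}e^{-4l}$, and

$$|p_\theta|_\alpha\le CP\sqrt D\,n^{\eta-(2-\alpha)/(d+4)}\to0. \tag{17}$$

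In particular, $f_\theta\in\mathcal D$.

The functions $\sqrt2f_0(u)\cos(\omega u_1)/\|f_0\|$ have unit norm. Their spectra are disjoint from each other and from that of $f_*$. For $\omega\in\Omega_l$, the spectrum lies where $|t|=e^l(1+o(1))$. So (3) gives, uniformly in $s\in\mathbb R$,

$$B_{f_\theta}[s]=B_{f_*}[s]+(1+o(1))\sum_l|\theta_l|^2H(l-s).$$

For $s\ge a_0$, we have $B_{f_*}[s]=O(e^{-4s})=O(n^{-\eta}v(s))$.

Suppose now that the energy is $y+Z\in\mathcal C(I_0)$, where $y,Z\ge0$ and $\|Z\|_a\to0$ for some $a\ge a_0$. Under $f_\theta$, we then have $M[s]\ge(1-o(1))M_y(s)$ for all $s$, and $M[s]\le(1+o(1))M_y(s)$ for $s\ge a$. Therefore, uniformly in $s'$,

$$L_n(e^{-s'},f_\theta)\ge(1-o(1))\frac{M_y(s')}{\inf_{s\ge a}M_y(s)}. \tag{18}$$

*The stages.* After stage $j$, we maintain the following objects.

- An interval $I_j=[a_j,b_j]\subset I_0$ of length $\lambda_j$.
- Subspaces $E_l\subset\mathbb R^{\Omega_l}$ of equal dimension.
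- An affine map $\Phi_j(y)=y+Z_j(y)$ from $\mathcal C(I_j)$ to $\mathcal C(I_0)$, with $Z_j(y)\ge0$ and $\|Z_j(y)\|_{a_j}\le\sum_{k=1}^j1/\lambda_k\le2/\lambda_j$.

They have the property that the procedure receives the same values in stages $1,\dots,j$ under every $f_\theta$ that has $\theta_l\in E_l$ for all $l$ and energy in $\Phi_j(\mathcal C(I_j))$. For $j=0$, take the full spaces and $Z_0=0$.

The common values determine the functions $\psi$ of stage $j+1$. Each expectation $\iint\psi(x,x')f_\theta(x)f_\theta(x')\,\mathrm dx\,\mathrm dx'$ is a polynomial of degree at most 2 in $\theta$. Apply Lemma 2(a) to these polynomials in turn, shrinking the $E_l$ each time. The $m$ expectations become affine functions of the energy $\Phi_j(y)$, and hence of $y$. Let $W$ be their linear part.

Lemma 3 supplies $I_{j+1}$ and $Z$, and we set $\Phi_{j+1}(y)=\Phi_j(y+Z(y))$. The expectations of stage $j+1$ are now constant. Moreover $Z_{j+1}(y)=Z(y)+Z_j(y+Z(y))$ satisfies the required bounds, since $a_{j+1}\ge a_j$.

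We do this for $r$ stages in case (a), and for $r-1$ stages in case (b). In both cases Lemma 2(a) is used $O(\sqrt\ell)$ times, and each use divides the dimension by at most $2(P+2)$. The remaining dimension is $\exp((1-o(1))\ell^{2/3})$, which exceeds $mP$.

*The output in case (a).* The list of bandwidths is now fixed. Its values of $\log(1/h)$ cut the upper half of $I_r$ into at most $Q+1$ pieces. Let $s$ be the midpoint of the longest piece. It is at distance at least $u=\lambda/(4Q+4)$ from each of these values, and $s-u\ge a_r+\lambda/2$.

Let $l$ be the lowest level in $I_r$, and take $y=\mathbf e_l/\rho_s(l)\in\mathcal C(I_r)$. By (4), $M_y(s)\le Cv(s)$, whereas

$$M_y(s')\ge k_{02}e^{du}v(s)\quad(s'\ge s+u),\qquad M_y(s')\ge ce^{4u}v(s)\quad(s'\le s-u).$$

Choose $\theta_l\in E_l$ with energy $\Phi_r(y)$. By (18), every listed bandwidth has loss at least $ce^u$ under $f_\theta$.

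*The output in case (b).* Apply Lemma 2(b) to the $m$ expectations of the last stage. They become affine in $y\in\mathcal C(I_{r-1})$. Lemma 4 gives $y^+$ and $y^-$ that produce the same expectations, and hence the same bandwidth. By (18), its loss is at least $1+\varepsilon_0/2$ under one of the two corresponding densities.

In both cases, the constants in the loss bounds do not depend on $f_*$.

*A single density.* We may assume $\tau_n\le n^{-2}$. Start from $f^{(0)}=f_0$. Given $f^{(k-1)}$, use it as $f_*$. By (17), we can choose $n_k>n_{k-1}$ so large that the construction gives $f^{(k)}=f^{(k-1)}+f_0p_k$ with

$$|p_k|_\alpha\le2^{-k-2}\min(1,\tau_{n_1},\dots,\tau_{n_{k-1}}).$$

The limit $f$ belongs to $\mathcal D$, and $|f^{(k)}-f|\le\tau_{n_k}f_0/4\le\tau_{n_k}f$. Put $f_{n_k}=f^{(k)}$. By (1), the MISEs under $f$ and $f_{n_k}$ differ by $O(n_k^{-2})$ uniformly in $h$. By (5), the ratio of the two losses tends to 1 uniformly. This proves the lemma. ∎

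### D.2 Necessity in Theorem 2

If $N_n/\ell^{1/r}$ does not tend to infinity, then $N_n\le C\ell^{1/r}$ along a subsequence. Lemma 5(b) shows that requirement (ii) fails at some $f\in\mathcal D$.

For part (b), regard the formula as requesting its sums one at a time, so that $m=Q=1$ and $r=N_n$. By hypothesis, we can choose $\gamma>2+d/2$ such that $(1+\gamma)^{N_n}\le\ell^{1-c}$ along a subsequence. Lemma 5(a) then shows that the loss in (ii) is unbounded. ∎

### D.3 Proof of Theorem 1

We show that, with high probability, a rounded run on the sample ends in a bounded list that a procedure can compute.

*A substitute for the standard error.* For $f\in\mathcal D$, let $\varsigma_f(\psi)^2$ be the right side of (11), with the variances of $\psi f$ and $\psi$ taken under $f_0$ and $f_0\otimes f_0$ instead. A variance is the minimum over $c$ of the mean squared distance to $c$. Since $1/2\le f/f_0\le3/2$, this gives

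$$\tfrac12\varsigma_f\le\mathrm{se}_f\le\tfrac32\varsigma_f. \tag{19}$$

The seminorm $\varsigma_f$ vanishes only on functions that are almost surely constant. It comes from an inner product, and the inner product of $\psi$ and $\psi'$ is the expectation under $f$ of a single sum, whose summand is

$$(y,y')\mapsto\frac{4(n-2)}{n(n-1)}\operatorname{cov}_{f_0}\big(\psi(\cdot,y),\psi'(\cdot,y')\big)+\frac{2}{n(n-1)}\operatorname{cov}_{f_0\otimes f_0}(\psi,\psi').$$

A procedure can therefore request it.

Suppose that $f,f'\in\mathcal D$ and $|f'-f|\le2n^{-2}f_0$. Centering $\psi$ and applying the Cauchy–Schwarz inequality gives $\operatorname{var}_{f_0}(\psi f'-\psi f)\le4n^{-4}\operatorname{var}_{f_0\otimes f_0}(\psi)$. For large $n$, it follows that

$$\varsigma_{f'}\le2\varsigma_f. \tag{20}$$

*The rounding attached to a density $f'\in\mathcal D$.* Let the formula request $\psi_1,\dots,\psi_N$ one at a time. As they arrive, orthonormalize them for $\varsigma_{f'}$ by the Gram–Schmidt process. Call the results $\chi_1,\dots,\chi_N$, with $\chi_i=0$ if $\psi_i$ adds no new direction. Almost surely,

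$$T(\psi_i)=\mathrm E_{f'}T(\psi_i)+\sum_{j\le i}c_{ij}\xi_j,\qquad\xi_j=T(\chi_j)-\mathrm E_{f'}T(\chi_j),$$

where the $c_{ij}$ are determined by the inner products of $\psi_1,\dots,\psi_i$.

Put $\delta=\varepsilon/(2\sqrt N)$, and let $k_j$ be the integer nearest to $\xi_j/\delta$. Supply the value obtained by replacing each $\xi_j$ with $\delta k_j$. The error in any linear combination $\psi$ of the $\psi_i$ is then at most

$$\tfrac12\delta\sqrt N\,\varsigma_{f'}(\psi)=\tfrac14\varepsilon\,\varsigma_{f'}(\psi). \tag{21}$$

*A bounded list.* Choose integers $A_1,\dots,A_N$ in turn, depending only on $N$ and $\varepsilon$, so that

$$\frac{9}{4\delta^2A_i^2}\prod_{j<i}(2A_j+1)\le\frac\varepsilon{2N}.$$

Call a sequence $(k_j)$ admissible if $|k_j|\le A_j$ for all $j$. There are $Q=\prod_j(2A_j+1)$ admissible sequences of length $N$.

Each fixed sequence $(k_1,\dots,k_{i-1})$ determines a nonrandom $\chi_i$. Under sampling from $f'$, the corresponding $\xi_i$ has mean zero, and variance at most $9/4$ by (19). Chebyshev's inequality and a union bound over the admissible initial segments show that the realized sequence is admissible with probability at least $1-\varepsilon/2$.

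Now define a procedure that follows all admissible sequences at once. At stage $i$, for each admissible $(k_1,\dots,k_{i-1})$, it requests the expectation of $T(\psi_i)$ and the inner products of $\psi_i$ with $\psi_1,\dots,\psi_i$. From these it computes the value that would be supplied for each admissible $k_i$. It finally lists the resulting bandwidths.

This procedure has $N$ stages of at most $(N+1)Q$ sums, and it returns at most $Q$ bandwidths. Its definition does not involve $f'$. When it is run under $f'$, its list contains the output of every admissible run with the rounding attached to $f'$.

*Conclusion.* Apply Lemma 5(a) to this procedure, with $\gamma=3+d/2$ and $\tau_n=n^{-2}$. Here $\lambda$ is a constant multiple of $\log n$. We obtain $f\in\mathcal D$ and, along a subsequence, densities $f_n$ under which every listed bandwidth has $L_n(h,f)\ge n^c$ for large $n$. The constant $c$ depends only on $N,\varepsilon,\alpha$ and $d$.

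Use the rounding attached to $f_n$ along this subsequence, and no rounding at other sample sizes. By (19), (20) and (21), this is an $\varepsilon$-rounding under $f$. The laws of the samples from $f$ and from $f_n$ differ by at most $1/n$ in total variation. So, under $f$ and for large $n$ in the subsequence, the output belongs to the list with probability at least $1-\varepsilon$. ∎
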